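# A Short Proof of the Suboptimality Bound for Multi-Task Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems often have to learn many related policies from one log of past interactions. Hong et al. (2022) proposed a pessimistic algorithm for this problem, HierOPO, and bounded its suboptimality in a hierarchical linear Gaussian model. We give a short, self-contained proof of their main theorem. The whole hierarchy is handled by completing one square, and the posterior covariance is never computed. The same argument gives both bounds of the theorem, and shows that the sharper one needs neither sparse features nor diagonal priors. The original statement needs one correction: it allows any failure probability $\delta\in(0,1)$, but in dimension $d\ge3$ it is false for $\delta$ near $1$. We prove it with the original constants for all $\delta$ when $d\le2$, and for all $\delta\le e^{-1/d}$ otherwise. The latter range is optimal up to the constant in the exponent.

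## 1 Introduction

A service with many users faces a separate *contextual bandit* for each of them. When live experiments are too costly, its policies must be learned from logged data. Any one user contributes few observations, so it pays to share information between users. A *hierarchical Bayesian model* does this by drawing all *task parameters* around a common unknown *hyper-parameter*.

Hong et al. (2022) combine such a model with *lower confidence bounds (LCBs)*. Their main result, Theorem 2, bounds the suboptimality of the learned policy by a task term plus a hyper-parameter term. Their proof derives closed forms of two posteriors, splits the covariance of the task parameter in two, and bounds each part by a chain of eigenvalue inequalities. A further chain gives a sharper bound when all matrices are diagonal.

We work with the joint posterior precision instead. It is a sum of squares that can be read off the model, and each assumption directly bounds its summands from below. After these bounds are applied, all squares are in the same seminorm and the calculation is the scalar one.

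We make three contributions. First, we reduce the suboptimality bound to one matrix inequality, without simultaneous confidence intervals (Section 4). Second, we prove this inequality by completing a square, which gives both original bounds at once (Section 5). Finally, we show that a restriction on $\delta$ like ours is necessary (Section 5.1). All statement numbers and remarks on Hong et al. (2022) refer to the arXiv version of December 2022.

## 2 Setting

**Notation.** For a positive semi-definite $M\in\mathbb R^{d\times d}$, we write $\|u\|_M=\sqrt{u^\top Mu}$ for its seminorm, and $\lambda_1(M)$ and $\lambda_d(M)$ for its largest and smallest eigenvalues. The operator $\mathbb E_X$ averages over a fresh context $X\sim P_{\mathsf x}$ with everything else fixed.

The model is that of Hong et al. (2022). The tasks $\mathcal S=\{1,\dots,m\}$ share a context distribution $P_{\mathsf x}$, a finite action set $\mathcal A$, and features $\phi(x,a)\in\mathbb R^d$. The parameters and the logged dataset $\mathcal D=\{(S_t,X_t,A_t,Y_t)\}_{t=1}^n$ are generated by conditionally independent draws
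$$
\mu_*\sim\mathcal N(\mu_q,\Sigma_q),\qquad
\theta_{z,*}\sim\mathcal N(\mu_*,\Sigma_0),\qquad
Y_t\sim\mathcal N\big(\phi(X_t,A_t)^\top\theta_{S_t,*},\sigma^2\big).
$$
Here $\mu_q$, $\sigma>0$, and the invertible covariances $\Sigma_q,\Sigma_0$ are known. The logged tasks, contexts, and actions are independent of the parameters. Task $z$ has $n_z$ observations and empirical precision
$$
G_z=\sigma^{-2}\sum_{t:\,S_t=z}\phi(X_t,A_t)\phi(X_t,A_t)^\top .
$$

A policy $\pi$ maps contexts to actions and has value $V(\pi;\theta)=\mathbb E_X[\phi(X,\pi(X))^\top\theta]$. The optimal policy is $\pi_\theta(x)=\arg\max_a\phi(x,a)^\top\theta$, with ties broken in a fixed order. We define
$$
\operatorname{sub}(\pi;\theta)=V(\pi_\theta;\theta)-V(\pi;\theta),\qquad
H(\theta)=\mathbb E_X\big[\phi(X,\pi_\theta(X))\,\phi(X,\pi_\theta(X))^\top\big].
$$
Hong et al. write $G_{z,*}$ for $H(\theta_{z,*})$. Given a task $s$ and a learned policy $\hat\pi_s$, we want a small $\varepsilon$ such that
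$$
\mathbb P\big(\operatorname{sub}(\hat\pi_s;\theta_{s,*})\le\varepsilon \,\big|\, \mathcal D\big)\ge1-\delta. \tag{1}
$$

## 3 Algorithm

Let $\hat\theta_s$ and $\hat\Sigma_s$ be the mean and covariance of $\theta_{s,*}$ given $\mathcal D$. HierOPO with parameter $\alpha>0$ returns the policy that maximizes the LCB,
$$
\hat\pi_s(x)\in\arg\max_{a\in\mathcal A}\ \phi(x,a)^\top\hat\theta_s-\alpha\|\phi(x,a)\|_{\hat\Sigma_s}. \tag{2}
$$
Section 3.2 of Hong et al. (2022) gives formulas for $\hat\theta_s$ and $\hat\Sigma_s$. They are needed to run the algorithm, but our analysis does not use them.

## 4 Single-Task Analysis

We first look at one task with an arbitrary Gaussian posterior, and omit the index $s$. The features are normalized as in Assumption 1 of Hong et al. (2022).

**Assumption 1.** All feature vectors satisfy $\|\phi(x,a)\|_2\le1$.

In particular, $H(\theta)\preceq I_d$ for all $\theta$. The next theorem isolates the only property of the posterior covariance that we need.

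**Theorem 1.** *Let $\theta_*\mid\mathcal D\sim\mathcal N(\hat\theta,\hat\Sigma)$ with $\hat\Sigma\succ0$, and let $v>0$ satisfy*
$$
H(\theta)\preceq v\,\hat\Sigma^{-1}\quad\text{for all }\theta\in\mathbb R^d. \tag{3}
$$
*Take $\alpha\ge\sqrt5$, or any $\alpha>0$ if $d\le2$. Then the policy (2) satisfies*
$$
\mathbb P\big(\operatorname{sub}(\hat\pi;\theta_*)>2\alpha\sqrt{dv}\,\big|\,\mathcal D\big)\le e^{-\alpha^2/5}.
$$

*Proof.* See Appendix A.1. We average the defining inequality of $\hat\pi$ over contexts and then bound two Gaussian tail events. ∎

## 5 Multi-Task Analysis

It remains to establish (3) in the hierarchical model. We use the coverage condition in Assumption 3 of Hong et al. (2022).

**Assumption 2.** There is $\gamma>0$ with $G_z\succeq\gamma\sigma^{-2}n_zH(\theta)$ for all $z\in\mathcal S$ and $\theta\in\mathbb R^d$.

The quantifier over all $\theta$ is part of the original assumption. Like the last step of the original proof, we apply the condition in task $z$ at the parameter of task $s$. We abbreviate
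$$
p=\lambda_d(\Sigma_0^{-1}),\qquad q=\lambda_d(\Sigma_q^{-1}),\qquad g_z=\gamma\sigma^{-2}n_z,\qquad
h=q+\sum_{z\in\mathcal S}\frac{p\,g_z}{p+g_z}.
$$

**Theorem 2.** *Fix a dataset $\mathcal D$ and a task $s$, and let Assumptions 1 and 2 hold. Run HierOPO with $\alpha\ge\sqrt5$, or with any $\alpha>0$ if $d\le2$. Then, with posterior probability at least $1-e^{-\alpha^2/5}$, the suboptimality of $\hat\pi_s$ is at most*
$$
\varepsilon=
\underbrace{\alpha\sqrt{\frac{4d}{\lambda_d(\Sigma_0^{-1})+\gamma\sigma^{-2}n_s}}}_{\text{Task term}}
+\underbrace{\alpha\sqrt{\frac{4d}{\lambda_d(\Sigma_q^{-1})+\sum_{z\in\mathcal S}\frac1{\lambda_1(\Sigma_0)+\gamma^{-1}\sigma^2n_z^{-1}}}}}_{\text{Hyper-parameter term}}, \tag{4}
$$
*where tasks with $n_z=0$ contribute zero to the sum. In particular, for $\alpha=\sqrt{5d\log(1/\delta)}$, the guarantee (1) holds with this $\varepsilon$ for all $\delta\in(0,e^{-1/d}]$, and for all $\delta\in(0,1)$ if $d\le2$.*

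*Proof.* See Appendix A.2. The two denominators in (4) are $p+g_s$ and $h$. Completing a square shows that (3) holds with $v=1/(p+g_s)+1/h$, and then Theorem 1 applies. ∎

### 5.1 Discussion

Theorem 2 of Hong et al. (2022) makes two claims, both for $\alpha=\sqrt{5d\log(1/\delta)}$. The sharper claim is (4), under the extra assumption that $\Sigma_q$ and $\Sigma_0$ are diagonal and that no feature vector has two non-zero entries. We do not need this assumption. The general claim is (4) with each $n_z^{-1}$ multiplied by $\lambda_1(G_{z,*}^{-1})$. This factor is at least $1$ because $G_{z,*}\preceq I_d$, so the general claim follows as well.

Two other results come at no extra cost. For a single task with prior covariance $\Sigma_0$, we have $\hat\Sigma^{-1}=\Sigma_0^{-1}+G\succeq(p+g)H(\theta)$, and so Theorem 1 gives the original single-task bound. Also, for $\delta\le1/e$ we may take $\alpha=\sqrt{5\log(1/\delta)}$, which reduces (4) by a factor of $\sqrt d$.

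Our proof does without the closed-form posteriors, the law of total covariance, the three eigenvalue chains, the separate diagonal case, and the inequality of Laurent and Massart (2000). It never inverts $G_z$ or $H(\theta)$, which may be singular. It also avoids a gap in the original proof of the general claim. That proof treats $\lambda_1$ as submultiplicative on a product containing $M=(I_d+\Sigma_0G_s)^{-1}$ and $M^\top$. Unless $\Sigma_0$ and $G_s$ commute, $M$ is not symmetric, and $\lambda_1(MM^\top)$ can exceed $\lambda_1(M)^2$.

Our statement is narrower than the printed one in one respect: for $d\ge3$ it omits $\delta>e^{-1/d}$. These are confidence levels $1-\delta$ below $1/d$, and every $\delta\le0.7$ is covered in every dimension. The original argument does not reach the omitted range either. With $\ell=\log(1/\delta)$, it uses $d+2\sqrt{d\ell}+2\ell\le5d\ell$. When $d\ge3$ and $d\ell<1$, the left side exceeds $3+2\sqrt{d\ell}>5d\ell$. In fact, no proof can cover all $\delta$.

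**Proposition 3.** *For each $d\ge3$, there is an instance that satisfies all assumptions of Theorem 2 of Hong et al. (2022), and on which both of its claims fail whenever $0<\alpha=\sqrt{5d\log(1/\delta)}\le10^{-6}$.*

*Proof.* See Appendix A.3. The claimed success probability is of order $\alpha^2/d$, while the true one is at most $(22\alpha)^d$. ∎

So for $d\ge3$, the condition $\delta\le e^{-c/d}$ is sufficient with $c=1$ and necessary for some absolute $c>0$. We do not determine the best $c$. To get a guarantee for every $d$ and every $\delta\in(0,1)$, it suffices to use $\alpha=\sqrt{5\max\{1,d\log(1/\delta)\}}$ in Theorem 2.

## 6 Related Work

**Off-policy optimization.** The model, the algorithm, and the form of (4) are due to Hong et al. (2022), and we know of no proof of their theorem by other authors. Comparing the LCBs of the learned and optimal actions is the standard argument for pessimism (Jin et al., 2021). Hong et al. use it too, along with the bound on the average width by a trace, and we keep both steps. Li et al. (2022) study frequentist rules that penalize context-averaged features, and compare them with earlier guarantees by Jensen's inequality. We use the same averaging, but only in the analysis.

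**Bayesian offline learning.** Petrik et al. (2023) save a factor of $\sqrt d$ over the single-task bound with a different algorithm, in a setting without contexts and for $\delta<1/2$. Aouali et al. (2025) bound the expected suboptimality of a greedy policy under a hierarchical prior over actions. Neither result is the multi-task bound studied here. Appendix A.1 uses the known idea that a linear function fixed by the data needs only a one-dimensional posterior quantile, rather than a whole credible region (Gupta, 2019; Petrik and Russel, 2019).

**Hierarchical Gaussian models.** The covariance decomposition behind the original proof comes from online hierarchical bandits (Hong, Kveton, Zaheer, and Ghavamzadeh, 2022). Our replacement adapts classical facts about Gaussian fields and electrical networks, namely Rayleigh monotonicity and the series and parallel laws (Lyons and Peres, 2016, Chapter 2). Task $z$ acts as conductances $p$ and $g_z$ in series, and $h$ puts these in parallel with $q$. What we add is the choice of the seminorm $\|\cdot\|_{H(\theta)}$, which makes this scalar calculation valid for non-commuting matrices.

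## 7 Conclusions

The guarantee for HierOPO follows from the single inequality $H(\theta)\preceq v\hat\Sigma_s^{-1}$, and this inequality follows from completing a square in the joint posterior precision. The argument gives the sharper original bound for general features and priors, on a range of $\delta$ that is optimal up to a constant in the exponent. Since squares can be completed one level at a time, deeper hierarchies are a natural next application.

## A Appendix

Sections A.1 and A.2 together are the complete proof of the main theorem. Section A.3 gives the counterexample and is not used in that proof.

### A.1 Proof of Theorem 1

Let $\Delta=\theta_*-\hat\theta$ and $H=H(\theta_*)$. Write $\phi_*=\phi(X,\pi_{\theta_*}(X))$, $\hat\phi=\phi(X,\hat\pi(X))$, and $b=\mathbb E_X[\hat\phi]$. By (2),
$$
(\phi_*-\hat\phi)^\top\hat\theta\le\alpha\|\phi_*\|_{\hat\Sigma}-\alpha\|\hat\phi\|_{\hat\Sigma}.
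$$
Add $(\phi_*-\hat\phi)^\top\Delta$ to both sides and average over $X$. Jensen's inequality and then (3) give
$$
\begin{aligned}
\operatorname{sub}(\hat\pi;\theta_*)
&\le\alpha\sqrt{\operatorname{tr}(H\hat\Sigma)}+\|\Delta\|_H-\big(b^\top\Delta+\alpha\|b\|_{\hat\Sigma}\big)\\
&\le\alpha\sqrt{dv}+\sqrt v\,\|\Delta\|_{\hat\Sigma^{-1}}-\big(b^\top\Delta+\alpha\|b\|_{\hat\Sigma}\big).
\end{aligned}
$$
This is at most $2\alpha\sqrt{dv}$ unless
$$
\|\Delta\|_{\hat\Sigma^{-1}}^2>d\alpha^2\qquad\text{or}\qquad b^\top\Delta<-\alpha\|b\|_{\hat\Sigma}. \tag{5}
$$
Given $\mathcal D$, the vector $b$ is fixed, so $b^\top\Delta\sim\mathcal N(0,\|b\|_{\hat\Sigma}^2)$. Also, $\|\Delta\|^2_{\hat\Sigma^{-1}}\sim\chi_d^2$.

Let $\alpha\ge\sqrt5$ and $\eta=e^{-\alpha^2/5}\le1/e$. Since $\mathbb E[e^{2\chi_d^2/5}]=5^{d/2}$, Markov's inequality bounds the probability of the first event by $(\sqrt5\,\eta^2)^d\le\sqrt5\,\eta^2$. The second has probability at most $\frac12e^{-\alpha^2/2}=\frac12\eta^{5/2}\le\frac13\eta^2$. The total is at most $(\sqrt5+\frac13)\eta^2\le e\eta^2\le\eta$.

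For $d\le2$ and any $\alpha>0$, note that either event in (5) implies $\|\Delta\|_{\hat\Sigma^{-1}}>\alpha$, the second by the Cauchy–Schwarz inequality. This has probability at most $\mathbb P(\chi_2^2>\alpha^2)=e^{-\alpha^2/2}\le e^{-\alpha^2/5}$. ∎

### A.2 Proof of Theorem 2

By Bayes' rule, the posterior of $(\mu_*,\theta_{1,*},\dots,\theta_{m,*})$ is Gaussian. Its precision $\Lambda\succ0$ collects the quadratic terms of the prior and the likelihood: for $u=(u_0,u_1,\dots,u_m)$ with blocks in $\mathbb R^d$,
$$
\|u\|_\Lambda^2=\|u_0\|_{\Sigma_q^{-1}}^2+\sum_{z\in\mathcal S}\Big(\|u_z-u_0\|_{\Sigma_0^{-1}}^2+\|u_z\|_{G_z}^2\Big).
$$
Fix any $\theta$ and let $H=H(\theta)$. Since $H\preceq I_d$, we have $\Sigma_q^{-1}\succeq qH$ and $\Sigma_0^{-1}\succeq pH$. Assumption 2 says that $G_z\succeq g_zH$. Substitute these bounds and complete the square in each $u_z$:
$$
\begin{aligned}
\|u\|_\Lambda^2
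&\ge q\|u_0\|_H^2+\sum_{z\in\mathcal S}\Big(p\|u_z-u_0\|_H^2+g_z\|u_z\|_H^2\Big)\\
&=h\|u_0\|_H^2+\sum_{z\in\mathcal S}(p+g_z)\Big\|u_z-\frac{p}{p+g_z}u_0\Big\|_H^2 .
\end{aligned}
$$
Keep only the summand $z=s$, and let $v=1/(p+g_s)+1/h$. By the triangle and Cauchy–Schwarz inequalities,
$$
\|u_s\|_H\le\Big\|u_s-\frac{p}{p+g_s}u_0\Big\|_H+\|u_0\|_H\le\sqrt v\,\|u\|_\Lambda. \tag{6}
$$

Let $P$ be the matrix with $Pu=u_s$, so that $\hat\Sigma_s=P\Lambda^{-1}P^\top$. For any $w\in\mathbb R^d$, the vector $u=\Lambda^{-1}P^\top\hat\Sigma_s^{-1}w$ has $u_s=w$ and $\|u\|_\Lambda=\|w\|_{\hat\Sigma_s^{-1}}$. Hence (6) gives $H\preceq v\hat\Sigma_s^{-1}$, which is (3).

Theorem 1 now applies to task $s$, and
$$
2\alpha\sqrt{dv}\le\alpha\sqrt{\frac{4d}{p+g_s}}+\alpha\sqrt{\frac{4d}{h}}=\varepsilon .
$$
Finally, if $\alpha=\sqrt{5d\log(1/\delta)}$, then $e^{-\alpha^2/5}=\delta^d\le\delta$, and $\alpha\ge\sqrt5$ is equivalent to $\delta\le e^{-1/d}$. ∎

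### A.3 Proof of Proposition 3

Take one task, $\sigma=1$, $\mu_q=0$, $\Sigma_0=I_d$, and $\Sigma_q=I_d/d$. Contexts are uniform on $\{1,\dots,d\}$. In context $x$ there are three actions, with features $e_x$, $-e_x$, and $0$, where $e_x$ is the $x$-th standard basis vector. Ties are broken in this order, so $H(\theta)=I_d/d$ for all $\theta$.

The dataset contains each context once, with the first action and reward $0$. Then $n_1=d$ and $G_1=I_d$, so Assumption 2 holds with $\gamma=1$. The features are bounded and sparse, and the priors are diagonal. Since $g_1=q=d$, each term of either original bound is at most $2\alpha$. Hence $\varepsilon\le4\alpha$ in both claims.

The posterior of $\theta_{1,*}$ is $\mathcal N(0,\frac{d+1}{2d+1}I_d)$, whose density is at most $1$. The first two actions have negative LCBs, so HierOPO always takes the third, and its suboptimality is $\|\theta_{1,*}\|_1/d$. The probability in (1) is therefore at most the volume of the $\ell_1$ ball of radius $4\alpha d$, which is
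$$
\frac{(8\alpha d)^d}{d!}\le(8e\alpha)^d\le(22\alpha)^d .
$$
On the other hand, $1-\delta=1-e^{-\alpha^2/(5d)}\ge\alpha^2/(10d)$ for $\alpha\le1$. Using $d\le3^{d-2}$ for $d\ge3$, and $\alpha\le10^{-6}$, we get
$$
\frac{(22\alpha)^d}{1-\delta}\le4840\,d\,(22\alpha)^{d-2}\le4840\,(66\alpha)^{d-2}<1 .
$$
So (1) fails. It also fails for all logged rewards sufficiently close to zero, because the learned policy and the density bound stay the same. Thus the failure occurs on a set of datasets of positive probability. ∎
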